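# The Newton-Secant Method at Convex Kinks and the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-secant method for Hammerstein inclusions with a convex nondecreasing nonlinearity, allowing the solution to lie on the kinks everywhere. Suppose that the linear operator satisfies the maximum principle and that the linearized inclusions are solvable, which is then automatic for equations. We prove convergence from every starting pair. The convergence is three-step superlinear if the operator maps some $L^p$, $p<\infty$, boundedly into $L^\infty$. For continuous symmetric positive definite kernels there is a converse: if the maximum principle fails, some convex nondecreasing piecewise linear term makes the secant method only linearly convergent. Under Hölder-type conditions with exponent $\gamma\le2$, the worst R-order under the maximum principle is the positive root of $t^4=t+\gamma$. For equations with kernels of Sturm–Liouville type it is $(1+\gamma)^{1/3}$.

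**Keywords:** Newton-secant method, divided differences, generalized equations, maximum principle, Dennis-Moré theorem.

**AMS Subject Classification:** 65J15; 65K15; 47H30; 49M15.

## 1 Introduction

This paper concerns the generalized equation

$$f(x)+g(x)+F(x)\ni0 \tag{1.1}$$

in the Hammerstein form

$$f(x)=x-h+K\phi(x),\qquad g(x)=K\psi(x),\qquad F(x)=K\beta(x).$$

Here $K$ is a linear operator, and $\phi,\psi,\beta$ act pointwise. The function $\phi$ is smooth, $\psi$ is convex and nondecreasing, and $\beta$ is a monotone graph. Semilinear boundary value problems, obstacle problems and their discretizations have this form.

The Newton-secant iteration for (1.1) is

$$f(x_k)+g(x_k)+\big(A_k+[x_{k-1},x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad k\ge1. \tag{1.2}$$

With $A_k=f'(x_k)$, it was analyzed by Cătinaş [4] for equations and by Geoffroy and Piétrus [6] for inclusions. Amaral, Santos, Silva and Souza [2] allow approximate derivatives $A_k$. They obtain linear convergence when the divided differences of $g$ have small oscillation, a type of hypothesis also used in [8]. They obtain Q-superlinear convergence when the second order divided differences are negligible along the iterates.

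The last example of [2] is the equation

$$x=\tfrac12K\big(x^3+|x|\big), \tag{1.3}$$

where $K$ is given by a Green function. Its solution $x=0$ lies on the kink at every point, so the oscillation of the divided differences does not tend to zero near the solution. The analysis in [2] does not use the sign structure of the Green function. We ask whether that structure matters: *for which kernels is the method superlinearly convergent, however the solution meets the convex kinks?*

For one unknown, Potra, Qi and Sun [12] proved three-step Q-superlinear convergence of the secant method at regular semismooth zeros; see also [10]. For systems they use modified schemes, and Griewank et al. [7] recover fast convergence by solving piecewise linear subproblems. Global convergence under convexity and an M-matrix structure is classical for Newton's method (Baluev's theorem, see [11, Section 13.3]) and for its semismooth version [9]. The related monotone theorems for secant methods [1, 14] start from ordered points whose residuals have prescribed signs.

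We answer the question for the unmodified iteration (1.2), with no smallness, ordering or strict complementarity assumption. Among continuous symmetric positive definite kernels, the good ones are exactly those that satisfy the maximum principle. The positive results do not need symmetry. They carry the three-step theorem of [12] to any number of convex kinks, and to function spaces. The worst R-order is then lower than for one unknown: for $\gamma=1$ it is $1.2207\ldots$ instead of $2^{1/3}=1.2599\ldots$.

Section 2 fixes the setting. Section 3 proves global convergence. Section 4 gives a theorem of Dennis-Moré type and the R-orders, and Section 5 proves the converse. Section 6 shows that both orders are attained, one of them by (1.3). Section 7 concludes.

## 2 Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $\mathbb X=L^\infty(\mu)$, with norm $\|\cdot\|$. Pointwise relations hold almost everywhere, $u^\pm=\max\{\pm u,0\}$, and functions are identified with multiplication operators. Let $h\in\mathbb X$, $0\ne K\in\mathcal L(\mathbb X)$ and $\kappa=\|K\|$. A finite set $\Omega$ gives systems in $\mathbb R^n$.

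The functions $\phi,\psi:\Omega\times\mathbb R\to\mathbb R$ are measurable in $s\in\Omega$ and bounded on each strip $\Omega\times[-r,r]$. We assume throughout that:

- $\psi(s,\cdot)$ is convex and nondecreasing, with one-sided derivatives $\psi'_\pm$;
- $\phi'=\partial_t\phi$ exists, and on each strip it is bounded and uniformly continuous in $t$, uniformly in $s$;
- $F(x)=\{K\xi:\xi\in\mathbb X,\ \xi(s)\in\beta(s,x(s))\}$, where each $\beta(s,\cdot)$ is a monotone graph.

**Definition 1.** For $x,y\in\mathbb X$, let $\psi[x,y]=(\psi(y)-\psi(x))/(y-x)$ where $x\ne y$. Where $x=y$, it is any measurable choice of subgradient. We put $[x,y;g]=K\psi[x,y]$, as in [2, Example 4].

In (1.2) we take $A_k=I+KB_k$ with $B_k\in\mathcal L(\mathbb X)$. The exact derivative corresponds to $B_k=\phi'(x_k)$. For $\phi=0$, $B_k=0$ and $F=0$, we have the secant method.

Given a solution $x_*$, we write $z_k=x_k-x_*$ and $e_k=\|z_k\|$. Convergence is *three-step superlinear* if $e_{k+3}=o(e_k)$, and *R-superlinear* if $e_k^{1/k}\to0$. It has *R-order at least* $\tau$ if $e_k=O(q^{\tau^k})$ for some $q\in(0,1)$.

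**Definition 2.** We call $K$ a *Green operator* if it satisfies the maximum principle: for every $u\in\mathbb X$,

$$u\le0\ \text{ on }\{Ku>0\}\quad\Longrightarrow\quad Ku\le0 .$$

*Remark 1.* If $P\ge0$ has spectral radius less than one, then $K=(I-P)^{-1}$ is a Green operator, because the premise gives $z^+\le Pz^+$ for $z=Ku$. The same argument applies to the inverse of any nonsingular M-matrix. Testing the differential equation with $z^+$ gives two more examples. One is the inverse Dirichlet Laplacian of a bounded domain. The other is the operator with kernel

$$K(s,s')=\min\{s,s'\}\,\big(1-\max\{s,s'\}\big) \tag{2.1}$$

for any nonzero finite measure $\mu$ on $(0,1)$, including quadrature rules with positive weights.

The next comparison lemma is classical in potential theory; see [5] for matrices.

**Lemma 1.** *Let $K$ be a Green operator and $0\le d\in\mathbb X$. Then $I+Kd$ is invertible, and $G_d=(I+Kd)^{-1}K$ has the following properties.*

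*(a) $0\le G_{d'}\le G_d\le K$ whenever $d\le d'$.*

*(b) If $z=K(w-dz-\eta)$ and $\eta z\ge0$, then $-G_dw^-\le z\le G_dw^+$.*

*(c) If $d\le\Lambda$ for a constant $\Lambda$, then $G_d(dv)\le\theta v$, where*

$$v=1+\Lambda K1,\qquad \theta=\Lambda\kappa/(1+\Lambda\kappa). \tag{2.2}$$

*Proof.* Suppose that $y=K(w'-dy)$ and $z=K(w-dz-\eta)$, with $w\le w'$ and $\eta\ge0$ on $\{z>y\}$. Then

$$z-y=K\big(w-w'-d(z-y)-\eta\big),$$

and Definition 2 gives $z\le y$. In particular $G_d\ge0$ whenever it exists. The resolvent identity

$$G_d-G_{d'}=G_d(d'-d)G_{d'}=G_{d'}(d'-d)G_d \tag{2.3}$$

then gives (a), since $G_0=K$. Hence $(I+Kd)^{-1}=I-G_dd$ has norm at most $1+\kappa\|d\|$ whenever it exists. The method of continuity along $td$, $0\le t\le1$, proves invertibility.

For (b), take $y=G_dw^+\ge0$ in the comparison above, and then change signs. For (c), identity (2.3) gives

$$G_d(dv)=G_dd+\Lambda(K1-G_d1)\le\Lambda K1=v-1\le\theta v.\qquad\square$$

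*Remark 2.* Let $K$ be a Green operator, $0\le\lambda\kappa<1$ and $K'=(I-\lambda K)^{-1}K$. If $z=K'u$ and $u\le0$ on $\{z>0\}$, then Definition 2, applied to $z-\lambda Kz^+=K(u-\lambda z^-)$, gives $z\le\lambda Kz^+$. Hence $z\le0$, and $K'$ is a Green operator. Multiplying (1.1) by $(I-\lambda K)^{-1}$ replaces $K$ by $K'$ and $\psi$ by $\psi+\lambda t$ without changing the iterates. Thus slopes down to $-\lambda$ are also covered. Concave nonlinearities are covered by the substitution $x\mapsto-x$.

**Lemma 2.** *Let $a,b\in\mathbb R$. Let $\Psi$ be convex and nondecreasing, with $\Psi(0)=0$, and $\Lambda$-Lipschitz on the convex hull of $\{0,a,b\}$. Let $m(t)=dt+\delta$ satisfy $0\le d\le\Lambda$, $m(b)=\Psi(b)$, and $m\le\Psi$ outside the open interval between $a$ and $b$. Then*

$$\delta^+\le d\max\{a^-,b^-\},\qquad \delta^-\le d\,b^++\Lambda b^-, \tag{2.4}$$

$$\delta^+\le\Lambda\max\{a^+,b^+\},\qquad |\delta|\le\Lambda|b|. \tag{2.5}$$

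*If also $|b|\le r$ and $\Psi'_-(-r)\le d\le\Psi'_+(r)$, then*

$$\delta^-\le|b|\max\{\Psi'_+(r)-\Psi'_+(0),\ \Psi'_-(0)-\Psi'_-(-r)\}. \tag{2.6}$$

*Proof.* For $n=\max\{a^-,b^-\}$ we have $\delta-dn\le\Psi(-n)\le0$. For $p=\max\{a^+,b^+\}$ we have $\delta\le m(p)\le\Psi(p)\le\Lambda p$. If $b=0$, then $\delta=0$. Otherwise $\delta=b\,(\Psi(b)/b-d)$ with $\Psi(b)/b\in[0,\Lambda]$. This quotient is at least $\Psi'_+(0)$ if $b>0$, and at most $\Psi'_-(0)$ if $b<0$. The remaining bounds follow. $\square$

## 3 Global convergence theorem

**Theorem 1.** *Let $K$ be a Green operator, let $\phi(s,\cdot)$ be convex and nondecreasing, and let $B_k=\phi'(x_k)$. Assume that*

$$x+K(dx+u)+F(x)\ni h\ \text{ is solvable for all } d,u\in\mathbb X \text{ with } d\ge0. \tag{3.1}$$

*Then (1.1) has a unique solution $x_*$. For every $x_0,x_1\in\mathbb X$, the sequence (1.2) is well defined and bounded, and*

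$$e_k=O(\theta^{k/2}).$$

*Here $\theta<1$ is given by (2.2), where $\Lambda>0$ is any upper bound of $\phi'(\cdot,\bar t)+\psi'_+(\cdot,\bar t)$ and $\bar t$ is an upper bound of $x_*$ and all the iterates.*

*Remark 3.* Condition (3.1) holds for $F=0$ by Lemma 1. It also holds if $K^{-1}$ is a nonsingular M-matrix and the graphs $\beta(s,\cdot)$ are maximal monotone, as in one- and two-sided obstacle problems. Indeed, $DK^{-1}$ has a positive definite symmetric part for some positive diagonal matrix $D$ [3, Chapter 6]. So $D(K^{-1}+d+\beta)$ is maximal monotone and strongly monotone, hence onto.

We prepare the proof with two lemmas, both under the assumptions of Theorem 1. Put $\Phi=\phi+\psi$. The first lemma uses the standard shifted iteration, as in [13].

**Lemma 3.** *The inclusions (3.1) and (1.1) are uniquely solvable.*

*Proof.* The difference of two solutions of either inclusion satisfies $z=-K\eta$ with $\eta z\ge0$. So $z=0$ by Lemma 1(b). Denote the solution of (3.1) by $S_d(u)$. The same lemma gives $|S_d(u)-S_d(u')|\le G_d|u-u'|$.

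Let $y=S_0(0)$ and $w=K|\Phi(y)|$. Let $\lambda$ be a Lipschitz constant of $\Phi$ for $|t|\le\|y\|+\|w\|$. On the set $\{x:|x-y|\le w\}$, define $T(x)=S_\lambda(\Phi(x)-\lambda x)$. Since $y=S_\lambda(-\lambda y)$,

$$|T(x)-y|\le G_\lambda\big(|\Phi(y)|+\lambda w\big)=w,\qquad |T(x)-T(x')|\le\lambda G_\lambda|x-x'|.$$

By Lemma 1(c), $T$ is a contraction of this set in the norm $\|x/(1+\lambda K1)\|$. Its fixed point solves (1.1). $\square$

Put $\Psi(t)=\Phi(x_*+t)-\Phi(x_*)$ and

$$d_k=\phi'(x_k)+\psi[x_{k-1},x_k],\qquad m_k(t)=\Psi(z_k)+d_k(t-z_k)=d_kt+\delta_k.$$

Each step of (1.2) has the form (3.1) with $d=d_k\ge0$, so it is well defined. Subtracting (1.1) from (1.2) gives

$$z_{k+1}=-K\big(m_k(z_{k+1})+\eta_{k+1}\big),\qquad \eta_{k+1}z_{k+1}\ge0. \tag{3.2}$$

By convexity, $m_k\le\Psi$ outside the open interval between $z_{k-1}$ and $z_k$.

**Lemma 4.** *The sequence $\{z_k\}$ is bounded.*

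*Proof.* By (3.2), $|z_2|,|z_3|\le V:=cK1$ for some $c\ge0$. Suppose that $z_{k-1},z_k\ge-V$. We have

$$-z_{k+1}-V=K\big(m_k(z_{k+1})+\eta_{k+1}-c\big).$$

Where the left side is positive, $z_{k+1}<\min\{z_{k-1},z_k,0\}$. There $m_k(z_{k+1})\le\Psi(z_{k+1})\le0$ and $\eta_{k+1}\le0$. Definition 2 yields $z_{k+1}\ge-V$. By induction this holds for all $k\ge1$.

Now let $c'=\max\{c,\|\Psi(-V)\|\}$ and $W=c'K1$. Suppose that $k\ge2$ and $z_k\le W$. On $\{z_{k+1}>W\}$ we have $\eta_{k+1}\ge0$ and

$$m_k(z_{k+1})\ge m_k(z_k)=\Psi(z_k)\ge\Psi(-V)\ge-c'.$$

Definition 2, applied to $z_{k+1}-W=K(-m_k(z_{k+1})-\eta_{k+1}-c')$, yields $z_{k+1}\le W$. $\square$

*Proof of Theorem 1.* By Lemma 4, $\Lambda$ can be chosen as stated, and then $0\le d_k\le\Lambda$. From (3.2), Lemma 1(b) and (2.4),

$$z_{k+1}^-\le G_{d_k}\big(d_k\max\{z_{k-1}^-,z_k^-\}\big),\qquad z_{k+1}^+\le G_{d_k}(d_kz_k^+)+\Lambda Kz_k^-.$$

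Let $n_k=\|z_k^-/v\|$ and $p_k=\|z_k^+/v\|$, with $v$ as in (2.2). Lemma 1(c) and the bound $\Lambda Kv\le(1+\Lambda\kappa)v$ give

$$n_{k+1}\le\theta\max\{n_{k-1},n_k\},\qquad p_{k+1}\le\theta p_k+(1+\Lambda\kappa)n_k.$$

Both sequences are therefore $O(\theta^{k/2})$. $\square$

## 4 Dennis-Moré theorem and R-order

We now allow approximate derivatives and nonconvex $\phi$. For a solution $x_*$ and $r>0$, define

$$\omega_r=\max\{\psi'_+(x_*+r)-\psi'_+(x_*),\ \psi'_-(x_*)-\psi'_-(x_*-r)\},\qquad \omega(r)=\|K\omega_r\|.$$

The jump of $\psi'$ at $x_*$ does not enter $\omega_r$. For example, $\psi(t)=t^+$ gives $\omega_r\le 1_{\{0<|x_*|\le r\}}$. By one-sided continuity of $\psi'_\pm$, we always have $\omega_r\downarrow0$ pointwise as $r\downarrow0$. Dominated convergence shows that $\omega(r)\to0$ whenever

$$\mu(\Omega)<\infty\quad\text{and}\quad\|Ku\|\le C\|u\|_{L^p}\ \text{ for some }p<\infty. \tag{4.1}$$

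Condition (4.1) holds for matrices, for bounded kernels on finite measure spaces, and for the inverse Dirichlet Laplacian.

**Theorem 2.** *Let $K$ be a Green operator. Let $x_*$ solve (1.1), with $\phi'(x_*)\ge0$ and $\omega(r)\to0$ as $r\downarrow0$. Suppose that a sequence generated by (1.2) converges to $x_*$ and that*

$$\|(B_k-\phi'(x_*))(x_{k+1}-x_k)\|\le\varepsilon_k\|x_{k+1}-x_k\|,\qquad\varepsilon_k\to0. \tag{4.2}$$

*Then the convergence is three-step superlinear.*

*Proof.* In this section we put

$$\Psi(t)=\phi'(x_*)t+\psi(x_*+t)-\psi(x_*),\qquad d_k=\phi'(x_*)+\psi[x_{k-1},x_k],\qquad\delta_k=\Psi(z_k)-d_kz_k.$$

Lemma 2 applies pointwise with $a=z_{k-1}$, $b=z_k$ and a fixed $\Lambda$. The error equation is

$$z_{k+1}=K(-\delta_k-R_k-d_kz_{k+1}-\eta_{k+1}),\qquad\eta_{k+1}z_{k+1}\ge0, \tag{4.3}$$

where

$$R_k=\phi(x_k)-\phi(x_*)-\phi'(x_*)z_k+(B_k-\phi'(x_*))(x_{k+1}-x_k).$$

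By (4.2), $\|R_k\|\le\varepsilon_k'(e_k+e_{k+1})$ with $\varepsilon'_k\to0$. Lemma 1 and (2.5) give $e_{k+1}\le\kappa(\Lambda e_k+\|R_k\|)$. So there is $L\ge1$ such that

$$e_{k+1}\le Le_k\quad\text{for all large }k. \tag{4.4}$$

Set $\sigma_k=\omega(\max\{e_{k-1},e_k\})+\kappa(1+L)\varepsilon'_k$, which tends to zero. Lemma 1 together with (2.6), and then with (2.5), gives

$$\|z_{k+1}^+\|\le\|K(\delta_k^-+|R_k|)\|\le\sigma_ke_k,$$

$$\|z_{k+1}^-\|\le\|K(\delta_k^++|R_k|)\|\le\kappa\Lambda\max\{\|z_{k-1}^+\|,\|z_k^+\|\}+\sigma_ke_k.$$

Inserting the first estimate into the second, we obtain

$$e_{k+3}\le\sigma_{k+2}e_{k+2}+\kappa\Lambda\max\{\sigma_ke_k,\ \sigma_{k+1}e_{k+1}\}. \tag{4.5}$$

By (4.4), the right side is $o(e_k)$. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1 and (4.1), the method converges three-step superlinearly from every starting pair. If in addition $\Omega$ is finite, $\phi=0$ and $\psi$ is piecewise linear, it terminates finitely.*

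*Proof.* Condition (4.2) follows from the continuity of $\phi'$. In the second case we may take $\varepsilon_k'=0$, and $\omega(r)=0$ for small $r$. So the right side of (4.5) eventually vanishes. $\square$

We say that $K$ is of *Sturm–Liouville type* if $\mu(\Omega)<\infty$ and $K$ has a kernel such that

$$c_0\,\varrho(s)\varrho(s')\le K(s,s')\le\min\{\varrho(s),\varrho(s')\} \tag{4.6}$$

for some $c_0>0$ and some bounded function $\varrho>0$. The kernel (2.1) satisfies (4.6) with $\varrho(s)=s(1-s)$ and $c_0=1$. Every matrix with positive entries is also of this type.

**Theorem 3.** *Under the assumptions of Theorem 2, let $0<\gamma\le2$. Suppose that*

$$\|\phi'(x)-\phi'(x_*)\|=O(\|x-x_*\|^\gamma),\qquad\varepsilon_k=O\big((e_{k-1}+e_k)^\gamma\big).$$

*(a) If $\omega(r)=O(r^\gamma)$, the R-order is at least the positive root $\tau_\gamma$ of $t^4=t+\gamma$.*

*(b) If $F=0$, $K$ is of Sturm–Liouville type and $\|\omega_r\|_{L^1}=O(r^\gamma)$, the R-order is at least $\nu=(1+\gamma)^{1/3}$.*

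*Proof.* (a) Now $\sigma_k=O(e_{k-1}^\gamma)$. So (4.4) and (4.5) give $e_{k+4}\le Ce_{k+1}e_k^\gamma$ for large $k$. The numbers $E_k=C^{1/\gamma}e_k$ satisfy $E_{k+4}\le E_{k+1}E_k^\gamma$. Choose $q<1$ such that $E_k\le q^{\tau_\gamma^k}$ at four consecutive large indices. This bound propagates by induction.

(b) We first bound $G_d$ from below, by a standard log-convexity argument. For $w\ge0$, (4.6) gives

$$K^2w\le\mu(\Omega)\,\varrho\int\varrho w\,d\mu\le MKw,\qquad M=\mu(\Omega)/c_0.$$

For a measurable set $E$, let $u(\lambda)=\int_EG_\lambda w\,d\mu$. By (2.3),

$$(-1)^nu^{(n)}(\lambda)=n!\int_EG_\lambda^{n+1}w\,d\mu\ge0.$$

By Bernstein's theorem [15], $u$ is the Laplace transform of a positive measure. Hence it is log-convex or zero. Since $-u'(0)\le Mu(0)$, we get $u(\Lambda)\ge e^{-M\Lambda}u(0)$. Thus, for $0\le d\le\Lambda$ and $c_1=c_0e^{-M\Lambda}$,

$$c_1\varrho\int\varrho w\,d\mu\le G_dw\le\min\Big\{\varrho\int w\,d\mu,\ \int\varrho w\,d\mu\Big\}. \tag{4.7}$$

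Since $F=0$, (4.3) gives $z_{k+1}=-G_{d_k}\delta_k^++G_{d_k}(\delta_k^--R_k)$. Put

$$J_k=\int\varrho\,\delta_k^+\,d\mu,\qquad T_k=\|\delta_k^--R_k\|_{L^1}.$$

By (2.6) and (4.4), $T_k=O(e_ke_{k-1}^\gamma)$. By (4.7),

$$z_{k+1}\le\varrho\,(T_k-c_1J_k),\qquad e_{k+1}\le J_k+\|\varrho\|T_k.$$

Call the index $k+1$ *fast* if $c_1J_k\le T_k$. In that case $e_{k+1}\le Ce_ke_{k-1}^\gamma$. Otherwise $z_{k+1}\le0$. If neither $k-1$ nor $k$ is fast, then $\delta_k^+=0$ by (2.5), so $k+1$ is fast. Hence one of any three consecutive large indices is fast.

Let $k+1$ be fast, and let $i\le k$ and $j\le k-1$ be the largest fast indices in these ranges. By (4.4), $E_{k+1}\le E_iE_j^\gamma$, where $E_k=(CL^{2+2\gamma})^{1/\gamma}e_k$. There are two cases.

- If $k$ is not fast, then $i=j\ge k-2$. So $\nu^i+\gamma\nu^j\ge\nu^{k+1}$.
- If $k$ is fast, then $i=k$ and $j\ge k-3$. So $\nu^i+\gamma\nu^j\ge\nu^k(2-\nu^{-3})\ge\nu^{k+1}$. The last inequality holds because $2-t^{-3}-t$ is concave and is nonnegative at $t=1$ and $t=3^{1/3}$.

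By induction, $E_k\le q^{\nu^k}$ at all large fast indices, for some $q<1$. The remaining indices are covered by (4.4). $\square$

## 5 Necessity of the maximum principle

**Theorem 4.** *Let $\Omega$ be a compact metric space and $\mu$ a finite Borel measure of full support. Let $K$ have a continuous symmetric kernel, with $\int uKu\,d\mu>0$ for all $0\ne u\in\mathbb X$. Consider the secant method for $x+K\psi(x)=h$, with $\psi$ convex and nondecreasing as in Section 2. The following are equivalent.*

*(a) $K$ is a Green operator.*

*(b) For all $h$ and $\psi$, the method converges three-step superlinearly to the unique solution from every starting pair.*

*(c) For all $h$ and $\psi$, every secant sequence that converges to a solution does so R-superlinearly.*

*If (a) fails, then (c) fails for $h=0$ and some $\psi(s,t)=d(s)t+b(s)t^+$ with $d,b\ge0$, on a nonempty open cone of starting pairs.*

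*Proof.* Corollary 1 shows that (a) implies (b), and (b) clearly implies (c). Assume that (a) fails.

For $d\ge0$, the identity $z+Kdz=0$ implies $\int dz^2\,d\mu+\int dz\,K(dz)\,d\mu=0$. Hence $dz=0$, and then $z=0$. Since $K$ is compact, $I+Kd$ is invertible on $\mathbb X$ and on $C(\Omega)$. Thus all secant iterates and all $G_d$ exist, and (2.3) holds.

*Step 1: some $G_d$ is not positive.* This is a standard resolvent argument. Suppose that all $G_d\ge0$. Then $0\le G_d\le K$, and $K1>0$ almost everywhere by definiteness. Let $z=Ku$ with $u\le0$ on $\{z>0\}$, and let $\chi=1_{\{z\le0\}}$. For every $n\geq1$,

$$z=G_{n\chi}(u+n\chi z)\le\|u\|\,G_{n\chi}\chi,\qquad nG_{n\chi}(\chi K1)=K1-G_{n\chi}1\le K1.$$

Since $\chi\le\varepsilon^{-1}\chi K1+1_{\{K1<\varepsilon\}}$, it follows that

$$z\le\|u\|\Big(\frac{K1}{n\varepsilon}+K1_{\{K1<\varepsilon\}}\Big).$$

Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives $z\le0$. So (a) holds, a contradiction.

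*Step 2: choice of two points.* Fix $d\ge0$ such that $G=G_d$ is not positive. It has the continuous kernel $G(\cdot,s')=(I+Kd)^{-1}K(\cdot,s')$. For $z=Gu$ and $z'=Gu'$,

$$\int u'Gu\,d\mu=\int(u'-dz')K(u-dz)\,d\mu+\int dzz'\,d\mu.$$

So $G$ is symmetric and positive definite, and its kernel is a Gram kernel. Choose disjoint nonempty open sets $V_1,V_2$ with $G<0$ on $V_1\times V_2$.

Suppose that $G(s,s')^2=G(s,s)G(s',s')$ throughout $V_1\times V_2$. Then the Gram vectors of all points of $V_1\cup V_2$ are collinear. The quadratic form of $G$ is then degenerate on the span of $1_{V_1}$ and $1_{V_2}$, which is impossible. Hence there are points $s_1\ne s_2$ such that the numbers $g_{ij}=G(s_i,s_j)$ satisfy

$$g_{12}<0,\qquad g_{12}^2<g_{11}g_{22}. \tag{5.1}$$

*Step 3: a sign cycle of length three.* By (5.1), we can choose $b_1,b_2>0$ with

$$g_{22}/g_{11}<b_1/b_2<g_{22}^2/g_{12}^2 .$$

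Let $\Gamma$ be the matrix $(g_{ij}b_j)$. Taking absolute values componentwise, put

$$v_0=-\Gamma(1,0)^T,\qquad v_1=-\Gamma(0,1)^T,$$

$$v_2=-\Gamma|v_1|=-b_2\big(|g_{12}|(g_{11}b_1-g_{22}b_2),\ g_{22}^2b_2-g_{12}^2b_1\big)^T.$$

Their sign patterns are $(-,+)$, $(+,-)$ and $(-,-)$. Extend $v_k$ with period three. Fix $\zeta\in(0,\frac12)$ so small that

$$(1-\zeta)^2|v_1|\le u\le(1+\zeta)|v_1|\quad\Longrightarrow\quad|\Gamma u+v_2|\le|v_2|/4. \tag{5.2}$$

Let $U_1,U_2$ be disjoint open neighborhoods of $s_1,s_2$, let $\lambda>0$, and set

$$b=\lambda\sum_{i=1}^2b_i\,1_{U_i}/\mu(U_i),\qquad\psi(s,t)=d(s)t+b(s)t^+,\qquad h=0.$$

Then $x_*=0$, and the secant iteration reads

$$x_{k+1}=-Gb\,(D_kx_{k+1}+H_k),\qquad 0\le D_k\le1.$$

Here $H_k=|x_{k-1}x_k|/(|x_{k-1}|+|x_k|)$ where $x_{k-1}x_k<0$, and $H_k=0$ elsewhere. Let $\bar H_k\in\mathbb R^2_+$ consist of the averages of $H_k$ over $U_1$ and $U_2$.

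Below, the constants $c,C>0$ do not depend on $\lambda$, $U_1$ or $U_2$. We have $\|Gb\|\le C\lambda$ and $\|GbH_k\|\le C\lambda|\bar H_k|_1$. For small $\lambda$ it follows that $e_{k+1}\le2C\lambda|\bar H_k|_1\le e_k/2$. By continuity of the kernel,

$$|x_{k+1}+\lambda(\Gamma\bar H_k)_i|\le\varepsilon\lambda|\bar H_k|_1\quad\text{on }U_i, \tag{5.3}$$

where $\varepsilon\to0$ as $\lambda$ and the diameters of $U_1,U_2$ tend to zero.

Let $\zeta_k=\frac12$ if $k\equiv2\pmod3$, and $\zeta_k=\zeta$ otherwise. We claim that the following property propagates in $k$: for some $\alpha_k>0$ and $i=1,2$,

$$|x_k-\alpha_kv_k(i)|\le\zeta_k\alpha_k|v_k(i)|,\qquad x_{k-1}v_{k-1}(i)>0,\qquad|x_k|\le\zeta|x_{k-1}|\quad\text{on }U_i. \tag{5.4}$$

Assume (5.4). On a set $U_i$ where the sign changes, $(1-\zeta)|x_k|\le H_k\le|x_k|$. If the sign does not change on $U_i$, then $H_k=0$ there. We distinguish three cases modulo three.

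- If $k\equiv0$, the sign changes only on $U_2$. So $\bar H_k=(0,a)$ with $c\alpha_k\le a\le C\alpha_k$, and $-\Gamma\bar H_k=av_1$. Put $\alpha_{k+1}=\lambda a$.
- If $k\equiv1$, it changes on both sets, and (5.2) applies to $u=\bar H_k/\alpha_k$. Put $\alpha_{k+1}=\lambda\alpha_k$.
- If $k\equiv2$, it changes only on $U_1$. So $\bar H_k=(a,0)$ with $c\alpha_k\le a\le C\alpha_k$, and $-\Gamma\bar H_k=av_0$. Put $\alpha_{k+1}=\lambda a$.

In each case (5.3) gives the first inequality of (5.4) at $k+1$, once $\varepsilon$ is small. The second follows from the first at $k$. The third holds for small $\lambda$, since $c\lambda\alpha_k\le\alpha_{k+1}\le C\lambda\alpha_k$.

The pairs satisfying (5.4) at $k=1$ form a cone with nonempty interior. From each of them, $e_k\to0$ and $\liminf e_k^{1/k}\ge c\lambda>0$. Thus (c) fails. $\square$

*Remark 4.* Convex and concave kinks cannot be mixed, even for the kernel (2.1) with Lebesgue measure. Take distinct $s_1,s_2\in(0,1)$, and let $\psi=bt^+$ on $U_1$, $\psi=-bt^-$ on $U_2$, and $\psi=0$ elsewhere. Changing the sign of $x$ on $U_2$ produces the situation of Step 3 with $d=0$. That step uses only (5.1), boundedness of the kernel, and continuity near the points $(s_i,s_j)$. So the convergence is only linear on an open cone of starting pairs.

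## 6 Examples

The two examples show that neither order in Theorem 3 can be improved. Let $0<\gamma\le2$. We write $a\asymp b$ if $a/b$ lies between two positive constants independent of the iteration index.

*Example 1.* Let $K$ have the kernel (2.1), with $0<\mu((0,1))\le1$. Apply the secant method to

$$x=KN(x),\qquad N(t)=\tfrac12\big(|t|+|t|^\gamma t\big).$$

For $\gamma=2$, this is (1.3) or its Gauss–Legendre discretization from [2, Example 4]. We show that, if $0<x_0,x_1\le(1+\gamma)^{-1/\gamma}$, then $x_k\to0$ and

$$e_{3j+2}\asymp e_{3j+3}\asymp e_{3j+4},\qquad e_{3j+5}\asymp e_{3j+2}^{1+\gamma}\qquad(j\ge1). \tag{6.1}$$

Write the chord of $N$ as $D_kt+\delta_k$, so that $x_{k+1}=(I-KD_k)^{-1}K\delta_k$. While $e_{k-1},e_k\le(1+\gamma)^{-1/\gamma}$, we have $|D_k|\le1$ and $|\delta_k|\le2|x_k|$.

The kernel satisfies $K(s,u)K(u,s')\le K(u,u)K(s,s')$ and $K(u,u)\le\frac14$. Hence $K^2\le\frac14K$, and the Neumann series gives

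$$\tfrac23K\le(I-KD_k)^{-1}K\le\tfrac43K. \tag{6.2}$$

Since $\kappa\le\frac14$, we get $e_{k+1}\le\frac23e_k$ for all $k\ge1$.

Let $a,b>0$ be in the range under consideration. For the nodes $a,b$, the value of the chord at zero satisfies

$$-\delta=\frac{ab}{2}\,\frac{a^\gamma-b^\gamma}{a-b}\asymp\min\{a,b\}\max\{a,b\}^\gamma,$$

with the limiting value when $a=b$. For the nodes $a,-b$,

$$\delta=\frac{ab\,(2+a^\gamma-b^\gamma)}{2(a+b)}\asymp\min\{a,b\}.$$

By (6.2), the signs of $x_0,x_1,x_2,\ldots$ are therefore $+,+,-,+,+,-,\ldots$ at every point.

By (4.6) and (6.2), $e_{k+1}\asymp\int\varrho|\delta_k|\,d\mu$ and $|x_{k+1}|\ge\frac12\varrho\,e_{k+1}$. Hence, for $k\ge3$, we have $e_{k+1}\asymp e_ke_{k-1}^\gamma$ after two positive iterates, and $e_{k+1}\asymp e_k$ otherwise. This proves (6.1).

The example falls under Theorem 3(b). Replace $x$ by $-x$ and use Remark 2 with $\lambda=\frac12$. The new data are $\psi(t)=t^+$, $\phi(t)=-\frac12|t|^\gamma t$, $B_k=\phi[x_{k-1},x_k]$, and a Green operator whose kernel lies between $K$ and $\frac87K$.

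By (6.1), the R-order is exactly $(1+\gamma)^{1/3}$, and three steps cannot be replaced by two in Theorem 2. In particular, these sequences for (1.3) have R-order $3^{1/3}$ but are not Q-superlinear. The Q-superlinear criterion [2, Theorem 3] therefore cannot apply to them.

*Example 2.* We attain the order $\tau=\tau_\gamma$ of Theorem 3(a). Let $\Omega=\{0,1,2,\ldots\}$ with counting measure, and let $K=(I-P)^{-1}$, where

$$(Px)(j)=0\quad(j\le3),\qquad(Px)(j)=2\sum_{i=0}^{j-3}2^{i-j}x(i)\quad(j\ge4).$$

Since $P\ge0$ and $\|P\|\le\frac12$, $K$ is a Green operator. Let $h=0$, $\phi=0$, $F=0$ and

$$\psi(j,t)=-2N_j(-t)-t,\qquad N_j(y)=\min\{2y,\ y,\ y-\sigma_j(y-\epsilon_j)\},$$

with $0\le\sigma_j\le\frac12$ and $\epsilon_j>0$. Then $\psi(j,\cdot)$ is convex with slopes in $[0,3]$, and $x_*=0$. If $\sigma_j=O(\epsilon_j^\gamma)$, then $\omega(r)=O(r^\gamma)$.

Put $y_k=-x_k$ and $w_k=\frac12Py_k$. The secant method says that the chord of $N_j$ with nodes $y_{k-1}(j),y_k(j)$ takes the value $w_{k+1}(j)$ at $y_{k+1}(j)$.

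Let $p_k=q^{\tau^k}$, so that $p_j=p_{j-3}p_{j-4}^\gamma$. Since $1<\tau<1+\gamma$, a small $q$ makes the ratios $p_{k+1}/p_k$ and $p_k^{1+\gamma}/p_{k+1}$ uniformly as small as needed below. By induction on $j$, we choose $N_j$ and the starting values so that, at all nonnegative indices $k$,

$$\begin{gathered}y_k(j)>0\ \ (k\le j-3),\qquad y_{j-2}(j)=-p_j,\\ y_{j-1}(j),\,y_j(j)\in[p_j/7,\,p_j],\qquad y_k(j)=0\ \ (k>j).\end{gathered} \tag{6.3}$$

We use the following observation. Suppose that two consecutive values are $a$ and $-p$, with $0<p\le a\le\epsilon_j$, and that all later right sides vanish. Then the next values are $a',a'',0,0,\ldots$, where

$$1/a'=1/p+2/a,\qquad1/a''=1/p+2/a'.$$

In particular $a',a''\in[p/7,p]$.

For $j\le3$, take $\sigma_j=0$ and $\epsilon_j=1$. Choose the starting values from the orbit $p_j,-p_j,p_j/3,p_j/7,0,\ldots$, indexed from $j-3$. Then (6.3) holds.

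Let $j\ge4$ and write $w_k=w_k(j)$. By (6.3) for the earlier coordinates, $w_k=0$ for $k>j-3$, and

$$w_{j-3}\in[p_{j-3}/56,\ p_{j-3}/8].$$

For $k\le j-4$, the only possible negative term in $w_k$ has $i=k+2$. Hence

$$w_k\ge2^{k-j}\big(p_k/7-4p_{k+2}\big)\ge2^{k-j}p_k/8\ge p_{j-4}/128=:2\epsilon_j.$$

For a parameter $0\le\sigma_j\le224\,p_{j-4}^\gamma$, put

$$y_k(j)=\frac{w_k-\sigma_j\epsilon_j}{1-\sigma_j},\qquad0\le k\le j-3.$$

For $k\le j-4$, these values are at least $2\epsilon_j$, so they lie on the last affine piece of $N_j$. Taking the first two values as starting values, we see that the others are the secant iterates. For small $q$, the last one, $a=y_{j-3}(j)$, satisfies

$$p_j\le p_{j-3}/112\le a\le p_{j-3}/4\le\epsilon_j.$$

The next chord has slope $1-\sigma'$, where

$$\sigma'=\sigma_j\,\frac{y_{j-4}(j)-\epsilon_j}{y_{j-4}(j)-a}\in[\sigma_j/2,\ \sigma_j].$$

Thus $-y_{j-2}(j)=a\sigma'/(1-\sigma')$. This quantity is continuous in $\sigma_j$, vanishes at $\sigma_j=0$, and is at least $\sigma_jp_{j-3}/224$. So it equals $p_j$ for some $\sigma_j$ in the allowed range. The observation above completes (6.3), and $\sigma_j=O(\epsilon_j^\gamma)$.

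Finally, for $j\ge\max\{4,k+3\}$ we have

$$0<y_k(j)\le2w_k(j)\le\tfrac12\max_{i<j}|y_k(i)|.$$

All other coordinates of $y_k$ are at most $p_k$ in absolute value, and $y_k(k)\ge p_k/7$. Therefore

$$\tfrac17\,q^{\tau^k}\le e_k\le q^{\tau^k}\qquad\text{for all }k,$$

and the R-order is exactly $\tau_\gamma$.

Since $P$ is triangular, the first $n$ coordinates form an M-matrix system for which these bounds hold for all $k<n$. So no better order holds uniformly in the dimension.

## 7 Conclusions

For Hammerstein problems with convex nondecreasing nonlinearities, the maximum principle can replace both the smallness of the nonsmooth term and its differentiability at the solution. With solvable subproblems and the smoothing condition (4.1), it gives global and three-step superlinear convergence of the Newton-secant method. For continuous symmetric positive definite kernels it is also necessary for superlinear convergence with all such nonlinearities.

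Two questions remain open. We have not characterized the nonsymmetric kernels with this property. Also, the operator in Example 2 does not satisfy (4.1), and we do not know whether the order $\tau_\gamma$ is attained for the Laplacian in two or more dimensions.
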